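# Time-uniform Approximation of the Parameter Posterior in Regular Hidden Markov Models at Bounded Expected Cost per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods approximate the filter of a strongly mixing hidden Markov model with an error and a cost per observation which do not grow with time. We obtain the same guarantee for the posterior distribution of a static parameter. Our online algorithm uses $O(N)$ operations per observation and $O(N)$ memory, both in expectation. At all times, its output is within $CN^{-1/2}$ of the joint posterior of the parameter and the current state, in expected total variation.

The model is analytic in a parameter ranging over a compact box. It satisfies sampling, moment and contraction conditions, which we check for a class of strongly mixing models and for the stochastic volatility model. The observations are stationary and geometrically mixing, with moment conditions, and need not come from the model. The prior density is positive and Lipschitz, and the limiting log-likelihood has a unique, interior, nondegenerate maximum.

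The rate $N^{-1/2}$ is minimax optimal among methods which access the model through pointwise evaluations. The algorithm rests on an unbiased estimator of the whole log-likelihood function, which also approximates the global maximum likelihood estimator.

## 1 Introduction

Sequential Monte Carlo (SMC) methods can filter a long data stream because their errors are forgotten. A static parameter is never forgotten, and learning it at a fixed cost per observation is a long-standing difficulty, see [14].

The algorithms based on sufficient statistics [21, 3] have a fixed cost but suffer from path degeneracy, see [4]. The SMC$^2$ algorithm [5] revisits all past data, and its cost per observation grows with time. The nested filter of [6] has time-uniform error bounds for regular test functions. Such bounds do not resolve the posterior, whose width is of order $T^{-1/2}$ after $T$ observations.

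Maximum likelihood methods meet a similar obstacle. With a fixed number of particles, recursive maximum likelihood is shown in [22] to reach a neighborhood of the stationary points. The bias of particle smoothers can be reduced or removed by repeated passes over the data, see [2, 13].

Le Corff and Fort [16] prove that their Particle Block Online EM (P-BOEM) algorithm converges to the set of stationary points, and that its averaged version has the rate $T^{-1/2}$. Their assumptions require at least a multiple of $T^{1/2}$ particles at time $T$. Since their smoother has a quadratic cost, this amounts to order $T$ operations per observation.

In this paper, we show that the posterior distribution itself can be followed forever at a bounded expected cost. Under the assumptions A1–A4 below, which are those summarized in the abstract, Theorem 4.4 gives
$$\sup_{T\ge1}\ \mathbb E\,\|\widetilde\Pi_T-\Pi_T\|_{\rm TV}\le CN^{-1/2}.$$
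Here $\Pi_T$ is the joint posterior of the parameter and the current state, and $\widetilde\Pi_T$ is updated with expected cost and memory $O(N)$. To our knowledge, no such result was available for general state-spaces. It applies to the stochastic volatility model, which is used in the experiments of [16] but does not satisfy the strong mixing condition of that paper.

The starting point is that the log-likelihood need not be estimated accurately. An error of size $\sqrt{T/N}$ is harmless if it is a *smooth function of the parameter*, since it then varies by only $N^{-1/2}$ across the posterior. A bias of size $T/N$, on the other hand, eventually moves the posterior by more than its width. We therefore construct a smooth and exactly unbiased estimator, in three steps.

1. The log-likelihood is expanded as a sum over time windows.
2. Exchanging the tails of two independent hidden paths gives an estimator of each term whose size decays geometrically with the length of the window.
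3. Evaluating this estimator at a random *complex* parameter gives an unbiased estimator of a Chebyshev coefficient, whose size decays with the degree.

The memory is then bounded by a block recursion modeled on [16], where a quadratic approximation refreshed on each block is used for simultaneous localization and mapping (SLAM).

Several ingredients are borrowed. Smoothing noisy log-likelihood values across parameters is proposed in [12], and polynomial approximate sufficient statistics appear in [8, 11]. The window expansion is the one-dimensional linked-cluster expansion of statistical physics. We also use path sampling [9], randomized series [20, 19] and divide-and-conquer sampling, as in [17] for SMC. The exchange of tails goes back to [15], and the resulting contraction is akin to Hopf's inequality [10]. Quadratic expansions are accumulated for independent data in [18].

The results are theoretical. Costs are bounded in expectation, not in the worst case, and the constants may be very large, especially for a high-dimensional parameter or a slowly mixing chain. A transition density is required, so the SLAM model of [16] is not covered.

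Section 2 describes the algorithms and Section 3 gives two classes of models to which they apply. The error bounds and their optimality are stated in Section 4 and proved in Section 5. The appendices contain the exact sampler and the verification of the assumptions.

## 2 The Online Likelihood Expansion algorithms

We introduce the model in Section 2.1 and the two algorithms in Sections 2.2 and 2.3. Their common Monte Carlo step is given in Section 2.4.

### 2.1 Notations and Model assumptions

After an affine change of variables, the parameter set is $\Theta=[-1,1]^d$. Let $\lambda$ be a probability measure on the state-space $\mathbb X$. The hidden chain has positive initial and transition densities $\chi_\theta$ and $m_\theta$ with respect to $\lambda$. The observations $y_1,y_2,\dots\in\mathbb Y$ have positive conditional densities $g_\theta(x,y)$. Set
$$e_\theta=\log m_\theta,\qquad v_{\theta,0}=\log\chi_\theta,\qquad v_{\theta,u}=\log g_\theta(\cdot,y_u)\quad(u\ge1).$$
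For a function $f$ of $\theta$, write $[f]=|f|+|\nabla_\theta f|_1$.

**A1** There exist $r>0$ and measurable functions $V\ge1$ and $G\ge0$ such that $\log\chi_\theta$, $e_\theta$ and $\log g_\theta$ extend holomorphically in $\theta$ to $\{\theta\in\mathbb C^d:{\rm dist}_\infty(\theta,\Theta)<r\}$. On this set,
$$[\log\chi_\theta(x)]\le V(x),\qquad[e_\theta(x,x')]\le V(x)+V(x'),\qquad[\log g_\theta(x,y)]\le G(x,y).$$

A *window* is an interval $I=[s,t]$ of nonnegative integers, and its length is $L=t-s$. Define
$$H_{\theta,I}(x)=\sum_{u=s}^tv_{\theta,u}(x_u)+\sum_{u=s+1}^te_\theta(x_{u-1},x_u),\qquad Z_I(\theta)=\int e^{H_{\theta,I}}\,d\lambda^{\otimes I},$$
with $Z_\emptyset=1$. The log-likelihood is $\ell_T=\log Z_{[0,T]}$. Given a prior $\pi_0$, the posterior is $\pi_T(d\theta)\propto e^{\ell_T(\theta)}\pi_0(d\theta)$.

For $(a,b)\in[0,1]^2$, let $H^{a,b}_{\theta,I}$ be obtained from $H_{\theta,I}$ as follows.

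- If $L=0$, its only term is multiplied by $a$.
- If $L=1$, its only transition term is multiplied by $a$.
- If $L\ge2$, its first transition term is multiplied by $a$ and its last one by $b$.

For $\vartheta\in\Theta$, let $\mu^{a,b}_{\vartheta,I}$ be the probability measure proportional to $\exp(H^{a,b}_{\vartheta,I})\,\lambda^{\otimes I}$. Set $\bar a=a$ if $L=0$ and $\bar a=1$ otherwise. For two paths $x,x'$ and $s+2\le u\le t-1$, define
$$D_u^\theta=e_\theta(x_{u-1},x_u)+e_\theta(x'_{u-1},x'_u)-e_\theta(x_{u-1},x'_u)-e_\theta(x'_{u-1},x_u).$$
Finally, given $w:\mathbb Y\to[1,\infty)$, set
$$\Gamma_I(x)=\sum_{u\in I}\{V(x_u)+G(x_u,y_u)\},\qquad W_I=\sum_{u\in I}w(y_u),$$
with the conventions $G(\cdot,y_0)=0$ and $w(y_0)=1$. Note that $W_I\ge L+1$.

Memory is counted in real numbers, states and observations. The following have unit cost: arithmetic operations, elementary functions, access to a table, draws from $\lambda$ or from a uniform distribution, and evaluations of $w$ and of the functions $\log\chi_\theta$, $e_\theta$, $\log g_\theta$ at real or complex $\theta$.

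**A2** There exist $w$, $K\ge1$ and $\rho\in(0,1)$ such that, for all observation sequences and all $I,\vartheta,a,b$, the measure $\mu=\mu^{a,b}_{\vartheta,I}$ is well defined and:

(a) it can be sampled exactly at an expected cost of at most $KW_I^K$;

(b) $\mu\big(\exp\{\bar a\,\Gamma_I/(KW_I)\}\big)\le2$ and $\mu(\Gamma_I^4)\le KW_I^4$;

(c) if $L\ge2$, then $(\mu\otimes\mu)\big(\prod_{u=s+2}^{t-1}\kappa_u\big)\le K\rho^L$, where $\kappa_u=\frac12\vee|\tanh(D_u^\vartheta/2)|$.

The algorithms use $w$, $r$, $K$ and $\rho$. The samplers required by A2(a) are constructed for both applications of Section 3.

### 2.2 Online Likelihood Expansion (OLE)

Define
$$\Delta_{[s,t]}=\log Z_{[s,t]}-\log Z_{[s+1,t]}-\log Z_{[s,t-1]}+\log Z_{[s+1,t-1]}.$$
Summing first over $s$ and then over $t$ gives
$$\ell_T=\sum_{0\le s\le t\le T}\Delta_{[s,t]}.\tag{1}$$
For $k\in\mathbb N^d$, let $\mathsf C_k$ be the tensor Chebyshev polynomial, so that $\mathsf C_k(\cos\zeta_1,\dots,\cos\zeta_d)=\prod_j\cos(k_j\zeta_j)$. Section 2.4 provides an unbiased estimator $\widehat\Delta_I$ of the function $\Delta_I$ which is a multiple of a single $\mathsf C_k$.

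Set $\varrho=\rho^{1/4}$ and $p_L=(1-\varrho)\varrho^L$. The OLE algorithm starts from the zero polynomial and does the following at each time $t\ge0$.

(i) Create $N$ particles, with independent lifetimes drawn from $\{p_L\}_{L\ge0}$.

(ii) For each particle whose birth time $s$ and lifetime $L$ satisfy $s+L=t$, draw an independent copy of $\widehat\Delta_{[s,t]}$. Add $\widehat\Delta_{[s,t]}/(Np_L)$ to the current polynomial and delete the particle.

(iii) Discard the observations which precede the birth of the oldest remaining particle.

Denote by $\widehat\ell_T$ the polynomial obtained at time $T$. The output is $\widehat\pi_T(d\theta)\propto e^{\widehat\ell_T(\theta)}\pi_0(d\theta)$.

### 2.3 Block Online Likelihood Expansion

The degree of $\widehat\ell_T$ grows slowly with $T$. The block version avoids this growth by keeping only a quadratic function after time $N$. Let $T_n=2^nN$, and denote by $\mathsf J_\theta f$ the second-order Taylor polynomial of $f$ at $\theta$.

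(i) For $T\le N$, run the OLE algorithm and set $\widetilde\pi_T=\widehat\pi_T$.

(ii) At time $N$, maximize $\widehat\ell_N$ on a grid of mesh $1/\lceil\log(2N)\rceil$. Then perform $\lceil\log_2N\rceil$ Newton steps, stopping if a step is undefined or would leave $\Theta$. Call the result $\theta_0$, and replace $\widehat\ell_N$ by $Q_N=\mathsf J_{\theta_0}\widehat\ell_N$.

(iii) For $T_n<T\le T_{n+1}$, generate the same terms as the OLE algorithm, but add only their Taylor polynomials at $\theta_n$. This gives
$$Q_T=Q_{T_n}+\mathsf J_{\theta_n}(\widehat\ell_T-\widehat\ell_{T_n}),\qquad\widetilde\pi_T(d\theta)\propto e^{Q_T(\theta)}\mathbf 1_\Theta(\theta)\,d\theta.$$

(iv) If $Q_{T_{n+1}}$ is strictly concave and its maximizer belongs to $\Theta$, let $\theta_{n+1}$ be this maximizer. Otherwise, set $\theta_{n+1}=\theta_n$.

To recover the state, we also keep the last $L_N+1$ observations, where $L_N=2+\lceil\log N/\log(1/\varrho)\rceil$. Let $\Phi_{\theta,I}$ be the law of the last coordinate under $\mu^{1,1}_{\theta,I}$, which can be sampled by A2(a). The joint posterior and its approximation are
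$$\Pi_T=\pi_T(d\theta)\,\Phi_{\theta,[0,T]}(dx),\qquad\widetilde\Pi_T=\widetilde\pi_T(d\theta)\,\Phi_{\theta,[(T-L_N)\vee0,\,T]}(dx).$$

Both algorithms return an explicit unnormalized density on $\Theta$. The costs stated below are those of updating this density, including step (ii). They do not include later operations on the output, such as numerical integration over $\Theta$.

### 2.4 The Monte Carlo approximation step

Fix $I=[s,t]$ and set $\eta=\min\{r/2,1/(100K)\}/W_I$.

(i) Draw independently $\zeta$ uniformly on $[0,2\pi]^d$, $(a,b)$ uniformly on $[0,1]^2$, $k\in\mathbb N^d$ with probabilities $(1-e^{-\eta})^de^{-\eta|k|_1}$, and $J\in\mathbb N$ with probabilities $2^{-J-1}$. Set
$$\vartheta_j=\cos\zeta_j,\qquad z_j=\cos(\zeta_j-\mathrm i\eta),\qquad1\le j\le d.$$

(ii) Draw $X,X',X^1,\dots,X^J$ independently from $\mu=\mu^{a,b}_{\vartheta,I}$. Let $\omega=\exp(H^{a,b}_{z,I}-H^{a,b}_{\vartheta,I})$.

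(iii) If $L=0$, set $\Psi=\omega(X)v_{z,s}(X_s)$. If $L=1$, set $\Psi=\omega(X)e_z(X_s,X_t)$. If $L\ge2$, let $f_1(x)=e_z(x_s,x_{s+1})$ and $f_2(x)=e_z(x_{t-1},x_t)$, and set
$$F=\tfrac12\{f_1(X)-f_1(X')\}\{f_2(X)-f_2(X')\},\qquad\Psi=\omega(X)\omega(X')F\prod_{u=s+2}^{t-1}\frac{1-e^{-D_u^z}}{1+e^{-D_u^\vartheta}}.\tag{2}$$

(iv) Set $\Upsilon=2^{J+1}\nu_J\prod_{j=1}^J\{1-\omega(X^j)\}$, where $\nu_J=1$ if $L\le1$ and $\nu_J=J+1$ otherwise.

(v) With $|k|_0$ the number of nonzero coordinates of $k$, return
$$\widehat\Delta_I=\frac{2^{|k|_0}}{(1-e^{-\eta})^d}\,{\rm Re}\big(\Upsilon\Psi e^{-\mathrm i\langle k,\zeta\rangle}\big)\,\mathsf C_k.$$

## 3 Applications to Bayesian inference in Hidden Markov Models

The two propositions of this section are proved in Appendix B. The assumptions A3–A4 are stated in Section 4.1.

### 3.1 Stochastic volatility model

Let
$$X_t=\phi X_{t-1}+\sigma\varepsilon_t,\qquad Y_t=\beta e^{X_t/2}\varepsilon'_t,\qquad X_0\sim\mathcal N\big(0,\sigma^2/(1-\phi^2)\big),$$
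with independent standard Gaussian noises. The parameter $(\phi,\sigma^2,\beta^2)$ ranges over a compact box contained in $(-1,1)\times(0,\infty)^2$.

**Proposition 3.1.** *This model satisfies A1–A2. If the observations are generated at an interior point of the box and the prior has a positive Lipschitz density, then A3–A4 hold as well.*

Hence Theorems 4.2–4.4 apply to this model, with all three parameters unknown and without truncation of the states or of the observations.

### 3.2 Strongly mixing models

**Proposition 3.2.** *Assume that A1 holds with a constant $V$ and with $G(x,y)\le w(y)$. Assume also that we can evaluate a function $\bar g_\vartheta$ such that, for all $\vartheta\in\Theta$ and $y\in\mathbb Y$,*
$$\sup_xg_\vartheta(x,y)\le\bar g_\vartheta(y)\le w(y)\int g_\vartheta(x,y)\lambda(dx).$$
*Then A2 holds.*

The state-space is arbitrary and no regularity in $x$ is needed. A constant $V$ implies the strong mixing condition of [16]. The two bounds involving $w$ play the role of the envelopes on the sufficient statistics and on the importance weights in that paper.

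## 4 Convergence of the Online Likelihood Expansion algorithms

Throughout, $C$ and $c$ are positive constants which may change from line to line. They do not depend on $N$, $T$ or the window. We use the convention $\|\cdot\|_{\rm TV}\le1$ for the distance between probability measures. For functions on $\Theta$, set
$$\|f\|=\max_{0\le j\le3}\sup_\Theta|\nabla^jf|,\qquad\|f\|_*=\max_{0\le j\le d+3}\sup_\Theta|\nabla^jf|,$$
where $|\cdot|$ is the Euclidean norm.

### 4.1 Assumptions

The results of Section 4.2 hold for every observation sequence. For those of Section 4.3, the observations are random, independent of the random numbers of the algorithm, and satisfy the following conditions.

**A3** The sequence $\{Y_t\}$ is stationary, its strong mixing coefficients $\alpha(n)$ decay geometrically, and $w(Y_1)$ has finite moments of all orders.

Under A1–A3, $\ell_T/T$ converges to a deterministic function $\ell$ with $\|\ell\|<\infty$, see Lemma 5.2.

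**A4** (a) There exist an interior point $\theta_\star$ of $\Theta$ and $c>0$ such that $\ell(\theta_\star)-\ell(\theta)\ge c|\theta-\theta_\star|^2$ on $\Theta$.

(b) The prior has a positive Lipschitz density on $\Theta$, also denoted by $\pi_0$.

Condition A4(a) means that $\ell$ has a unique maximizer, which is interior and at which the Hessian is negative definite.

### 4.2 $\mathrm L_2$-error of the likelihood approximation

**Proposition 4.1.** *Assume A1–A2 and set $q=K\vee(6d+16)$. For every observation sequence and every window $I$ of length $L$,*
$$\mathbb E\,\widehat\Delta_I=\Delta_I,\qquad\mathbb E\|\widehat\Delta_I\|_*^2\le CW_I^q\varrho^{2L}.$$
*The expected cost of $\widehat\Delta_I$ is at most $CW_I^q$.*

**Theorem 4.2.** *Assume A1–A2. For every observation sequence and all $N,T\ge1$,*
$$\mathbb E\,\widehat\ell_T=\ell_T,\qquad\mathbb E\|\widehat\ell_T-\ell_T\|^2\le\frac CN\sum_{t=0}^Tw(y_t)^q.\tag{3}$$
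*The expected cost at time $t$ is at most $CN\sum_{L\le t}\varrho^LW_{[t-L,t]}^q$. Moreover, for any prior, if $\pi_T(e^{|\theta-\theta'|/s_T})\le2$ for some $\theta'\in\Theta$ and $s_T>0$, then*
$$\|\widehat\pi_T-\pi_T\|_{\rm TV}\le s_T\|\widehat\ell_T-\ell_T\|.\tag{4}$$

When $w$ is bounded, the expected error is thus at most $Cs_T\sqrt{T/N}$. It does not grow with time as long as the posterior has width $O(T^{-1/2})$.

### 4.3 Time-uniform behavior of the algorithms

**Theorem 4.3.** *Assume A1–A4. For every $N\ge1$, the OLE algorithm has an expected cost of at most $CN$ at each time, and*
$$\sup_{T\ge1}\mathbb E\|\widehat\pi_T-\pi_T\|_{\rm TV}\le CN^{-1/2}.$$
*For each $\epsilon>0$, the expected size of its table of coefficients at time $T$ is at most $C_\epsilon(NT)^\epsilon$. If $\widehat\theta_T$ and $\theta_T^{\rm ML}$ are global maximizers of $\widehat\ell_T$ and $\ell_T$, then*
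$$\mathbb E|\widehat\theta_T-\theta_\star|^2\le\frac CT,\qquad\mathbb E|\widehat\theta_T-\theta_T^{\rm ML}|\le C\Big(\frac1{\sqrt{NT}}+\frac1T\Big).$$

The rate $T^{-1/2}$ is therefore reached with a fixed $N$, even $N=1$, and the limit is the global maximizer. Our main result bounds the memory as well and includes the state.

**Theorem 4.4.** *Assume A1–A4. For every $N\ge1$, the expected cost and the expected memory of the block algorithm are at most $CN$ at each time, and*
$$\sup_{T\ge1}\mathbb E\|\widetilde\Pi_T-\Pi_T\|_{\rm TV}\le CN^{-1/2}.$$

### 4.4 Optimality of the rate of convergence

Let $d=1$, $\mathbb X=\{1,\dots,M\}$, $\mathbb Y=\{-1,1\}$ and $\chi_\theta=m_\theta=1$, with uniform $\lambda$ and $\pi_0$. The densities $g_\theta$ below depend on a vector $\mathbf u\in\{-1,1\}^M$, whose average is denoted by $\bar u$.

We consider all randomized algorithms, online or not, which access $\mathbf u$ only through evaluations of $g_\theta$ or $\log g_\theta$. They may use at most $NT$ evaluations in expectation, for every $\mathbf u$. The *minimax error* is the infimum, over these algorithms, of the largest expected total variation distance between the output and $\pi_T$.

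**Theorem 4.5.** *There exists $c>0$ such that the following holds for all $N\ge1$.*

*(a) Let $g_\theta(x,y)=\frac12\{1+y(\theta+\mathbf u_x)/4\}$, and let the observations be independent and uniform. For all sufficiently large $T$, the minimax error over $M$ and $\mathbf u$ with $|\bar u|\le1/2$ is at least $cN^{-1/2}$.*

*(b) Let $g_\theta(x,y)=\frac12\{1+y\theta\mathbf u_x/4\}$, and let all the observations be equal to $1$. For all $T\ge1$, the minimax error over $M$ and $\mathbf u$ is at least $c\,(1\wedge\sqrt{T/N})$.*

The models in (a) are well specified, with $\theta_\star=-\bar u$, and satisfy A1–A4 with common constants. The rate of Theorem 4.4 is therefore optimal. The models in (b) satisfy A1–A2 with a bounded $w$. They show that, for arbitrary data, a fixed accuracy may require a cost per observation of order $T$.

## 5 Proofs

We use three classical results.

- **Sobolev embedding.** The Hilbert norm $\|\cdot\|_H$ of $H^{d+3}(\Theta)$ satisfies $c\|f\|\le\|f\|_H\le C\|f\|_*$.
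- **Davydov's inequality** [7]. If two real random variables $A,B$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then $|{\rm Cov}(A,B)|\le C\alpha^{1/2}\|A\|_{\mathrm L_4}\|B\|_{\mathrm L_4}$.
- **Strong log-concavity**, see [1]. Let $\nu\propto e^{-U}$ on a convex set, with $\nabla^2U\succeq\gamma\,{\rm Id}$ and $\gamma>0$. Then
$${\rm KL}(\nu'\,|\,\nu)\le\frac1{2\gamma}\,\nu'\Big(\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2\Big).\tag{5}$$
Consequently, any 1-Lipschitz $f$ satisfies ${\rm Var}_\nu f\le1/\gamma$ and $\nu(f\ge\nu(f)+x)\le e^{-\gamma x^2/2}$ for $x\ge0$.

### 5.1 Proof of Proposition 4.1

We drop the index $I$. Fix $a,b$, a point $\vartheta\in\Theta$ and a point $z\in\mathbb C^d$ with $|z-\vartheta|_\infty<2\eta$. This covers the pairs of Section 2.4, because $|\cos(\zeta_j-\mathrm i\eta)-\cos\zeta_j|\le\sinh\eta<2\eta$.

Set $\Xi=\bar a\Gamma/(KW)$, so that $\mu(e^\Xi)\le2$. By A1,
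$$|H_z^{a,b}-H_\vartheta^{a,b}|\le4\eta\bar a\Gamma\le\Xi/25.\tag{6}$$
Since $(x-1)^2\le x^2-1$ for $x\ge1$, Jensen's inequality gives
$$\mu(|\omega-1|^2)\le\mu(e^{2\Xi/25})-1\le2^{2/25}-1<1/16.\tag{7}$$

**Lemma 5.1.** *Let $L\ge2$. Define $F$ and $\Psi$ by (2), with any functions $f_1$ of $(x_s,x_{s+1})$ and $f_2$ of $(x_{t-1},x_t)$ such that $|f_1|,|f_2|\le\Gamma$. Under $\mu\otimes\mu$,*
$$\mathbb E\,\Psi=\mathbb E[\omega(X)\omega(X')F],\qquad\mathbb E|\Psi|^2\le CW^4\varrho^{2L}.$$

*Proof.* Denote by $\Lambda_u$ the factors of the product in (2). For $s+2\le u\le t-1$, let $\mathsf S_u$ exchange $x_j$ and $x'_j$ for all $j\ge u$. This involution preserves $\lambda^{\otimes I}\otimes\lambda^{\otimes I}$. It changes the signs of $F$, $D_u^z$ and $D_u^\vartheta$, and it leaves $\Lambda_{u'}$ unchanged for $u'\ne u$.

The integrable function $f=F\exp\{H_z^{a,b}(x)+H_z^{a,b}(x')\}$ satisfies
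$$f\circ\mathsf S_u=-fe^{-D_u^z}.\tag{8}$$
Let $h=(1+e^{-D_u^\vartheta})^{-1}$, so that $h\circ\mathsf S_u=1-h$. By (8), $f\Lambda_u=hf+h\,(f\circ\mathsf S_u)$. Hence $f\Lambda_u$ is integrable and
$$\int f\Lambda_u=\int hf+\int(1-h)f=\int f.$$
Equation (8) still holds when $f$ is multiplied by factors $\Lambda_{u'}$ with $u'\ne u$. We may therefore insert the factors one at a time, which proves the first claim.

For the second claim, let $\epsilon_u=|D_u^z-D_u^\vartheta|$. Since $\kappa_u\ge1/2$,
$$|\Lambda_u|\le|\tanh(D_u^\vartheta/2)|+e^{\epsilon_u}-1\le\kappa_u(2e^{\epsilon_u}-1)\le\kappa_ue^{2\epsilon_u}.$$
Use primes for quantities evaluated at $X'$. By A1, $\sum_u\epsilon_u\le8\eta(\Gamma+\Gamma')\le2(\Xi+\Xi')/25$. Together with (6), this yields
$$|\Psi|\le\tfrac12(KW)^2(\Xi+\Xi')^2e^{(\Xi+\Xi')/5}\prod_u\kappa_u.$$
By the Cauchy–Schwarz inequality, the bound $\kappa_u\le1$ and A2(b)–(c),
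$$\mathbb E|\Psi|^2\le CW^4\,\mathbb E\big[(\Xi+\Xi')^8e^{4(\Xi+\Xi')/5}\big]^{1/2}\,\mathbb E\Big[\prod_u\kappa_u\Big]^{1/2}\le CW^4\rho^{L/2}.\qquad\square$$

For $L\le1$, we have $|\Psi|\le|\omega|\Gamma$. The same second moment bound then follows from (6), A2(b) and the Cauchy–Schwarz inequality.

*An integral formula for $\Delta$.* Let $Z^{a,b}$ be the normalizing constant of $\mu_\vartheta^{a,b}$. Setting a multiplier to zero disconnects the corresponding end point. For $L\ge2$, this gives
$$\Delta(\vartheta)=\log\frac{Z^{1,1}Z^{0,0}}{Z^{0,1}Z^{1,0}}=\int_0^1\!\!\int_0^1{\rm Cov}_{\mu_\vartheta^{a,b}}\big(e_\vartheta(X_s,X_{s+1}),e_\vartheta(X_{t-1},X_t)\big)\,da\,db,$$
because the integrand is $\partial_a\partial_b\log Z^{a,b}$. In the same way, $\Delta(\vartheta)$ equals $\int_0^1\mu_\vartheta^{a,b}(v_{\vartheta,s})\,da$ if $L=0$, and $\int_0^1\mu_\vartheta^{a,b}(e_\vartheta)\,da$ if $L=1$.

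By (7), $|\mu(\omega)-1|\le1/4$. We can thus replace $\mu_\vartheta^{a,b}$ in these formulas by the complex measure $\omega\mu/\mu(\omega)$, which depends on $z$ but not on $\vartheta$, and replace $e_\vartheta,v_\vartheta$ by $e_z,v_z$. By (6), A2(b) and dominated convergence, this extends $\Delta$ holomorphically to $\{{\rm dist}_\infty(z,\Theta)<2\eta\}$. The integrand is $\mathbb E\Psi/\mu(\omega)$ if $L\le1$. By Lemma 5.1, it is $\mathbb E\Psi/\mu(\omega)^2$ if $L\ge2$.

*The denominator.* Given $(\zeta,a,b)$, the variable $\Upsilon$ is independent of $\Psi$. Its mean is $\sum_j\nu_j\{1-\mu(\omega)\}^j$, which equals $\mu(\omega)^{-1}$ if $L\le1$ and $\mu(\omega)^{-2}$ otherwise. By (7), its second moment is at most $\sum_j2^{j+1}(j+1)^216^{-j}$. Therefore,
$$\mathbb E[\Upsilon\Psi\mid\zeta]=\Delta(z),\qquad\mathbb E|\Upsilon\Psi|^2\le CW^4\varrho^{2L}.\tag{9}$$

*The Chebyshev coefficients.* The function $\zeta\mapsto\Delta(\cos\zeta)$ is real, analytic and even in each coordinate. Its Fourier coefficients $c_k$ are real, and $\Delta=\sum_{k\in\mathbb N^d}2^{|k|_0}c_k\mathsf C_k$. Shifting each integration contour by $-\mathrm i\eta$ gives
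$$c_k=e^{-\eta|k|_1}\,\mathbb E\big[\Delta(z)e^{-\mathrm i\langle k,\zeta\rangle}\big].$$
With (9) and the law of $k$, this proves that $\mathbb E\widehat\Delta=\Delta$.

Markov's inequality for polynomials gives $\|\mathsf C_k\|_*\le C(1+|k|_1)^{2(d+3)}$. Moreover, $k$ is independent of $\Upsilon\Psi$, and for each $p\ge1$,
$$\mathbb E(1+|k|_1)^p\le C_pW^p.\tag{10}$$
Hence $\mathbb E\|\widehat\Delta\|_*^2\le CW^{2d+4(d+3)+4}\varrho^{2L}$. Finally, $\mathbb EJ=1$, so the cost bound follows from A2(a). $\square$

### 5.2 Proof of Theorem 4.2

The polynomial $\widehat\ell_T$ is a sum of independent contributions, one for each particle born at a time $s\le T$. Such a contribution is $\mathbf 1_{s+L\le T}\,\widehat\Delta_{[s,s+L]}/(Np_L)$. Its mean is $N^{-1}\sum_{t=s}^T\Delta_{[s,t]}$, so $\widehat\ell_T$ is unbiased by (1).

By independence and Proposition 4.1,
$$\mathbb E\|\widehat\ell_T-\ell_T\|_H^2\le\frac CN\sum_{I\subset[0,T]}W_I^q\varrho^L.$$
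We have $W_I^q\le(L+1)^{q-1}\sum_{u\in I}w(y_u)^q$, and each $u$ belongs to at most $L+1$ windows of length $L$. This proves (3). The cost bound holds because, on average, $Np_L$ particles use the window $[t-L,t]$.

To prove (4), set $x=s_T\|\widehat\ell_T-\ell_T\|$. We may assume that $x\le1$. The function $f=(\widehat\ell_T-\ell_T)-(\widehat\ell_T-\ell_T)(\theta')$ satisfies $|f(\theta)|\le x|\theta-\theta'|/s_T$. Since $\widehat\pi_T\propto e^f\pi_T$, the triangle and Jensen inequalities give
$$\|\widehat\pi_T-\pi_T\|_{\rm TV}\le\tfrac12|1-\pi_T(e^f)|+\tfrac12\pi_T(|e^f-1|)\le\pi_T(e^{|f|})-1\le2^x-1\le x.\qquad\square$$

### 5.3 Proof of Theorem 4.3

**Lemma 5.2.** *Assume A1–A3. The series $\ell=\sum_{L\ge0}\mathbb E\Delta_{[1,1+L]}$ converges for $\|\cdot\|_*$. The variable*
$$R_T=\|\ell_T-T\ell\|+\|\widehat\ell_T-T\ell\|$$
*satisfies $\mathbb ER_T^2\le CT$. If A4 also holds and $\bar R_T=1+R_T/\sqrt T$, then*
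$$\pi_T\Big(\exp\frac{T|\theta-\theta_\star|^2}{C\bar R_T^2}\Big)\le2.\tag{11}$$

*Proof.* Proposition 4.1 gives $\|\Delta_I\|_*\le CW_I^{q/2}\varrho^L$. By A3, the $\mathrm L_4$-norm of this variable is at most $\epsilon_L=C(L+1)^{q/2}\varrho^L$, so the series converges.

Fix $L$, $\theta$ and a partial derivative $\partial$ of order at most $d+3$. The sequence $\{\partial\Delta_{[s,s+L]}(\theta)\}_{s\ge1}$ is stationary. Its covariance at lag $h$ is bounded by $\epsilon_L^2$, and also by $C\alpha(h-L)^{1/2}\epsilon_L^2$ if $h>L$. Summing the covariances and integrating over $\theta$, we obtain
$$\mathbb E\Big\|\sum_{s=1}^{T-L}\big(\Delta_{[s,s+L]}-\mathbb E\Delta_{[s,s+L]}\big)\Big\|_H^2\le CT(L+1)\epsilon_L^2.$$
We sum over $L$ by Minkowski's inequality. The windows starting at $0$, and the difference between $(T-L)\vee0$ and $T$, contribute at most $C\sum_L(L+1)\epsilon_L$ in $\mathrm L_2$. Thus $\mathbb E\|\ell_T-T\ell\|^2\le CT$, and (3) gives the bound on $R_T$.

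Now set $h=\sqrt T(\theta-\theta_\star)$. By A4, the posterior density of $h$ is proportional to $e^{f(h)}$, where
$$-C|h|^2-C\bar R_T|h|\le f(h)\le-c|h|^2+C\bar R_T|h|.$$
Its support contains a fixed ball around $0$, so $\int e^f\ge e^{-C\bar R_T}$. The upper bound on $f$ then gives $\pi_T(e^{c|h|^2/2})\le e^{C\bar R_T^2}$, and (11) follows from Jensen's inequality. $\square$

By (11), we may apply (4) with $s_T=C\bar R_T/\sqrt T$. By (3) and A3, $\mathbb E\|\widehat\ell_T-\ell_T\|^2\le CT/N$. The Cauchy–Schwarz inequality then gives the bound in total variation. The cost bound follows from Theorem 4.2 and A3.

Let $M_T$ be the largest value of $1+|k|_1$ drawn up to time $T$. There are at most $N(T+1)$ draws, so (10) and A3 give $\mathbb EM_T^p\le C_pNT$ for every $p$. The table has at most $M_T^d$ entries, and $\mathbb EM_T^d\le(C_pNT)^{d/p}$ for $p\ge d$.

We turn to the maximizers. By A4(a) and the inequality $\widehat\ell_T(\widehat\theta_T)\ge\widehat\ell_T(\theta_\star)$, we have $cT|\widehat\theta_T-\theta_\star|^2\le R_T|\widehat\theta_T-\theta_\star|$. The same argument applies to $\theta_T^{\rm ML}$, so
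$$|\widehat\theta_T-\theta_\star|\vee|\theta_T^{\rm ML}-\theta_\star|\le CR_T/T.\tag{12}$$
This proves the first bound.

Choose $\gamma>0$ and $\delta_0\in(0,1]$ such that the closed ball $B(\theta_\star,\delta_0)$ is interior to $\Theta$ and $-\nabla^2\ell\succeq2\gamma\,{\rm Id}$ on it. Let $\epsilon>0$ be small. On $\{R_T\le\epsilon T\}$, both maximizers lie in this ball, and $-\nabla^2\ell_T\succeq\gamma T\,{\rm Id}$ there. Hence
$$\gamma T|\widehat\theta_T-\theta_T^{\rm ML}|\le|\nabla\ell_T(\widehat\theta_T)|\le\|\widehat\ell_T-\ell_T\|.$$
The complementary event has probability at most $C/T$, which proves the second bound. $\square$

### 5.4 Proof of Theorem 4.4

The random terms do not depend on the points $\theta_n$. The polynomial $\widehat\ell_T$ is thus defined for all $T$ and satisfies the above bounds, although it is no longer stored.

*Cost and memory.* The expected number of living particles is at most $N/(1-\varrho)$. The probability that one of them has age at least $j$ is at most $CN\varrho^j$, so $O(\log(2N))$ observations are stored on average. The working memory of a Monte Carlo step is bounded by its cost.

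Up to time $N$, the table has expected size at most $\mathbb EM_N^d\le C\sqrt N$. Step (ii) uses $O(\log^d(2N))$ evaluations of $\widehat\ell_N$ and its derivatives, each of cost $O(1+M_N^d)$. Afterwards, the Taylor polynomial of $\mathsf C_k$ costs $O(1+|k|_1)$ by the three-term recurrence. All the expectations involved are at most $CN$.

*The state.* Let $I=[s,T]$ have length $L\ge2$, and let $|f|\le1$. Then
$$\Phi_{\theta,[s,T]}(f)-\Phi_{\theta,[s+1,T]}(f)=\int_0^1{\rm Cov}_{\mu^{a,1}_{\theta,I}}\big(e_\theta(X_s,X_{s+1}),f(X_T)\big)\,da.$$
By Lemma 5.1 with $z=\vartheta=\theta$, this is bounded by $CW_I^2\varrho^L$, uniformly in $\theta$ and $f$. The expected sum of these bounds over $L>L_N$ is at most $C\varrho^{L_N/2}\le CN^{-1/2}$.

It remains to bound $\mathbb E\|\widetilde\pi_T-\pi_T\|_{\rm TV}$. Theorem 4.3 covers $T\le N$. By enlarging $C$, we may also assume that $N$ exceeds any fixed constant.

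*A good event.* Fix $T\in(T_n,T_{n+1}]$. Set $t_{-1}=0$, $t_j=T_j$ for $0\le j\le n$, and $t_{n+1}=T$. We choose a small $\delta\le\delta_0$ and then a small $\epsilon\le1$. The constants in (13)–(15) do not depend on these choices. By Lemma 5.2, the event
$$\mathcal G=\{R_{t_j}\le\epsilon t_j\text{ for }0\le j\le n+1\}$$
satisfies $\mathbb P(\mathcal G^c)\le C\epsilon^{-2}\sum_jt_j^{-1}\le C\epsilon^{-2}/N$. We now work on $\mathcal G$.

*The initial point.* The grid maximizer $\theta'$ satisfies $c|\theta'-\theta_\star|^2\le2\epsilon+C/\log(2N)$. By (12), both $\theta'$ and $\widehat\theta_N$ are thus within $\delta/4$ of $\theta_\star$.

On $B(\widehat\theta_N,\delta/2)$, the function $\widehat\ell_N/N$ is $\gamma$-strongly concave and its third derivative is bounded by $\|\ell\|+1$. For small $\delta$, each Newton step at least halves the distance to $\widehat\theta_N$. Consequently,
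$$|\theta_0-\theta_\star|\le\delta,\qquad|\theta_0-\theta_\star|\le C(1+R_N)/N.\tag{13}$$

*The block recursion.* Let $B_0=\widehat\ell_{t_0}$ and $B_j=\widehat\ell_{t_j}-\widehat\ell_{t_{j-1}}$ for $j\ge1$. With $\theta_{-1}=\theta_0$, we have
$$Q_{t_m}=\sum_{j=0}^m\mathsf J_{\theta_{j-1}}B_j,\qquad\|B_j-(t_j-t_{j-1})\ell\|\le2\epsilon t_j,\qquad\sum_{j=0}^mt_j\le3t_m.$$
Taylor's formula gives, for all $\theta\in\Theta$,
$$|\nabla(Q_{t_m}-\widehat\ell_{t_m})(\theta)|\le C\sum_{j=0}^mt_j|\theta-\theta_{j-1}|^2.\tag{14}$$
Assume that $\theta_0,\dots,\theta_{m-1}$ belong to $B(\theta_\star,\delta)$. Then
$$-\nabla^2Q_{t_m}\succeq(2\gamma-6\epsilon)t_m\,{\rm Id}\succeq\gamma t_m\,{\rm Id}.$$
By (14) at $\theta_\star$, the distance from the maximizer of $Q_{t_m}$ to $\theta_\star$ is at most
$$\frac{|\nabla Q_{t_m}(\theta_\star)|}{\gamma t_m}\le\frac C{t_m}\Big(R_{t_m}+\sum_{j=0}^mt_j|\theta_{j-1}-\theta_\star|^2\Big)\le C(\epsilon+3\delta^2)\le\delta.\tag{15}$$
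By induction, $\theta_0,\dots,\theta_n$ belong to $B(\theta_\star,\delta)$ and $Q_T$ is $\gamma T$-strongly concave.

Set $u_m=\sqrt{T_m}\,|\theta_m-\theta_\star|\mathbf 1_{\mathcal G}$. By (13) and (15), for $0\le m\le n$,
$$u_m\le C\bar R_{T_m}+C\delta\sum_{0\le j<m}2^{(j-m)/2}u_j.$$
For small $\delta$, the coefficients of the $u_j$ sum to at most $1/2$. Minkowski's inequality and induction then give $\mathbb Eu_m^2\le C$, uniformly in $m$.

*Comparison of the distributions.* By (14) and A4(b),
$$\Big|\nabla\log\frac{d\pi_T}{d\widetilde\pi_T}(\theta)\Big|\le\|\widehat\ell_T-\ell_T\|+C\Big(1+\sum_{j=0}^nu_j^2+T|\theta-\theta_\star|^2\Big).$$
We apply (5) with $\nu=\widetilde\pi_T$ and $\nu'=\pi_T$, and then Pinsker's inequality. By (11), $\pi_T(T^2|\theta-\theta_\star|^4)\le C\bar R_T^4$. Hence, on $\mathcal G$,
$$\|\widetilde\pi_T-\pi_T\|_{\rm TV}\le\frac C{\sqrt T}\Big(\|\widehat\ell_T-\ell_T\|+\sum_{j=0}^nu_j^2+\bar R_T^2\Big).$$
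Taking expectations yields
$$\mathbb E\|\widetilde\pi_T-\pi_T\|_{\rm TV}\le C\Big(\frac1{\sqrt N}+\frac{n+1}{\sqrt T}+\frac1N\Big).$$
Since $T\ge2^nN$, the right-hand side is at most $CN^{-1/2}$. $\square$

### 5.5 Proof of Theorem 4.5

Set $\delta=1/(4\sqrt{NT})$. Under $\mathbb P_\pm$, let the entries of $\mathbf u$ be independent with mean $\pm\delta$. The observations have the same law in both cases and are independent of $\mathbf u$.

Each evaluation reveals at most one entry, and the relative entropy between the two laws of an entry is at most $3\delta^2$. By the chain rule, the relative entropy between the two joint laws of the observations and the output is at most $3\delta^2NT=3/16$. Their total variation distance is thus less than $1/2$.

The posterior depends on $\mathbf u$ only through $\bar u$, and does so continuously in total variation. Denote it by $\pi_T^{\bar u}$, and set $A=\|\pi_T^\delta-\pi_T^{-\delta}\|_{\rm TV}$. As $M\to\infty$, $\bar u$ converges to $\pm\delta$ in $\mathbb P_\pm$-probability. We apply the triangle inequality on the common part of the two joint laws. For every $x>0$, the minimax error is then at least
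$$\frac x2\Big(\frac12-\mathbb P(A<x)\Big).\tag{16}$$

In case (a), the likelihood is that of a Bernoulli sample with $\mathbb EY_1=(\theta+\bar u)/4$. Let $\bar Y_T$ be the sample mean. By the Bernstein–von Mises theorem in the variable $\theta+\bar u$, the total variation distance between $\pi_T^{\pm\delta}$ and $\mathcal N(4\bar Y_T\mp\delta,16/T)$ tends to zero in probability. Hence $A$ converges in probability to the distance between the two laws $\mathcal N(\pm1/(16\sqrt N),1)$, which is at least $cN^{-1/2}$.

In case (b), the density of $\pi_T^\delta$ is proportional to $(1+\delta\theta/4)^T$, and $\pi_T^{-\delta}$ is its reflection. This density is increasing, so $\pi_T^\delta([1/2,1])\ge1/4$. On $[1/2,1]$, the ratio of the two densities is at least $e^{T\delta/4}$. Therefore,
$$A\ge\tfrac14(1-e^{-T\delta/4})\ge c\,\big(1\wedge\sqrt{T/N}\big).$$
In both cases, (16) concludes the proof. $\square$

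## Appendix A. Detailed sampling algorithm

Consider a probability measure on $\mathbb X^I$ proportional to
$$\prod_{u=s}^t\nu_u(dx_u)\prod_{u=s+1}^th_u(x_{u-1},x_u),\qquad0<h_u\le1,\tag{17}$$
where the $\nu_u$ are probability measures. Each subwindow carries the measure obtained by keeping only the factors which it contains. The following recursion produces an exact sample.

(i) If the window is a single point $u$, draw from $\nu_u$.

(ii) Otherwise, split it into two halves, between $u-1$ and $u$ say. Sample the two halves independently, by recursion.

(iii) Accept their concatenation with probability $h_u(x_{u-1},x_u)$. In case of rejection, return to (ii).

**Lemma A.1.** *Assume that step (i) has an expected cost of at most $c_0\ge1$, and that each acceptance step has mean probability at least $p>0$. Then the expected total cost is at most $Cc_0(2/p)^{\lceil\log_2(L+1)\rceil}$, which is polynomial in $L+1$.*

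*Proof.* Exactness follows by induction from the rejection method. Let $c_j$ be the largest expected cost on a subwindow with at most $2^j$ points. Wald's identity gives $c_{j+1}\le(2c_j+C)/p$, and the bound follows. $\square$

## Appendix B. Verification of the assumptions

### B.1 Proof of Proposition 3.2

We have $\Gamma_I\le(V+1)W_I$ and $|D_u^\vartheta|\le8V$, which gives A2(b)–(c).

Let $a_u\in[0,1]$ be the multiplier of the transition term from $u-1$ to $u$. The measure $\mu^{a,b}_{\vartheta,I}$ has the form (17), with $h_u=(e^{-2V}m_\vartheta)^{a_u}\ge e^{-4V}$ and $\nu_u\propto e^{\bar av_{\vartheta,u}}\lambda$.

For $u\ge1$, we sample $\nu_u$ by proposing from $\lambda$ and accepting with probability $(g_\vartheta/\bar g_\vartheta)^{\bar a}$. The mean of this probability is at least $1/w(y_u)$. For $u=0$, we use $e^{-V}\le\chi_\vartheta\le e^V$ in the same way. Lemma A.1 gives A2(a). $\square$

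### B.2 Proof of Proposition 3.1

Let $\sigma_0^2$ be the smallest value of $\sigma^2$ in the box, and take $\lambda=\mathcal N(0,\sigma_0^2)$. Up to analytic functions of the parameter alone,
$$e_\theta(x,x')=-\frac{(x'-\phi x)^2}{2\sigma^2}+\frac{x'^2}{2\sigma_0^2},\qquad\log g_\theta(x,y)=-\frac x2-\frac{y^2e^{-x}}{2\beta^2},$$
and $\log\chi_\theta(x)$ is an analytic multiple of $x^2$. Thus A1 holds with $V(x)=C(1+x^2)$ and $G(x,y)=C(1+x^2+y^2e^{-x})$. We take $w(y)=1+y^2$ and drop the index $I$.

*Form of the window measures.* The Lebesgue density of $\mu$ is proportional to $e^{-U}$, where
$$U(x)=\tfrac12x^\top Px+\sum_{u\in I}(\mathsf b_ux_u+\mathsf c_ue^{-x_u}).$$
Here $\mathsf b_u=\bar a/2$ and $\mathsf c_u=\bar ay_u^2/(2\beta^2)$ for $u\ge1$, and $\mathsf b_0=\mathsf c_0=0$. The matrix $P$ is tridiagonal. Define $a_u$ as in Section B.1, with $a_s=a_{t+1}=0$. For $u\ge1$,
$$P_{u-1,u}=-\frac{a_u\phi}{\sigma^2},\qquad P_{uu}=\frac{a_u+a_{u+1}\phi^2}{\sigma^2}+\frac{1-a_u}{\sigma_0^2}.$$
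If $s=0<t$, then $P_{00}=(1-\phi^2+a_1\phi^2)/\sigma^2$. If $s=t=0$, then $P_{00}=a(1-\phi^2)/\sigma^2+(1-a)/\sigma_0^2$.

In all cases, $\delta_u=P_{uu}-\sum_{j\ne u}|P_{uj}|$ is at least $(1-|\phi|)^2/\sigma^2$. Hence $\delta\le\delta_u\le C$ for a constant $\delta>0$. With $\varsigma\in\{-1,1\}$ such that $\phi=\varsigma|\phi|$,
$$x^\top Px=\sum_u\delta_ux_u^2+\sum_{u>s}|P_{u-1,u}|(x_{u-1}-\varsigma x_u)^2.\tag{18}$$
In particular, $\nabla^2U\succeq\delta\,{\rm Id}$ and
$$U(x)\ge\frac\delta4|x|^2+\sum_u\mathsf c_ue^{-x_u}-CW,\qquad\sup_{[0,1]^I}U\le CW.\tag{19}$$

*Proof of A2(b).* Set $A(x)=\delta|x|^2/8+\sum_u\mathsf c_ue^{-x_u}$. By (19), $\mu(e^A)\le e^{CW}$. Jensen's inequality gives $\mu(e^{A/(MW)})\le e^{C/M}$ for all $M\ge1$. Since $\bar a\Gamma\le C(W+A)$, the exponential bound holds for $K$ large enough. It implies the fourth moment bound when $L\ge1$.

When $L=0$, the bound on $A$ gives $\mu(x^8)\le CW^4$. Moreover, $\mu$ is obtained by multiplying a Gaussian law with bounded mean and variance by the nondecreasing function $\exp(-\mathsf c_se^{-x})$. This cannot increase the mean of $e^{-4x}$, so $\mu(e^{-4x})\le C$. Thus $\mu(\Gamma^4)\le CW^4$.

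*Proof of A2(c).* We have
$$D_u^\vartheta=\phi\sigma^{-2}(X_{u-1}-X'_{u-1})(X_u-X'_u),$$
so $\sum_u|D_u^\vartheta|\le C|X-X'|^2$. By strong log-concavity, $\mathbb E|X-X'|^2\le2(L+1)/\delta$, and $|X-X'|^2\le C(L+1)$ outside an event of probability $e^{-L}$.

Outside this event, and for $L\ge4$, at least half of the $L-2$ variables $|D_u^\vartheta|$ are bounded by a constant. Hence $\mathbb E\prod_u\kappa_u\le e^{-L}+\kappa^{(L-2)/2}$ for some $\kappa<1$. The cases $L=2,3$ are covered by enlarging $K$.

*Proof of A2(a).* We first center the measure. By (19), $\sum_u\mathsf c_ue^{-x_u}\le CW$ on the convex set $\{U\le U(0)\}$. On this set, $\nabla^2U\preceq C_1W\,{\rm Id}$ for some constant $C_1$.

Gradient descent started at $0$ with step $1/(C_1W)$ stays in this set, and each iteration decreases $U$ by at least $|\nabla U|^2/(2C_1W)$. Since $U(0)-\inf U\le CW$, it reaches in $O(W^2)$ iterations a point $x^*$ such that
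$$|\nabla U(x^*)|\le1,\qquad\mathsf c_u^*:=\mathsf c_ue^{-x_u^*}\le CW.$$
By (18), the law of $\xi=X-x^*$ has the form (17), with
$$\nu_u(d\xi)\propto\exp\Big\{-\partial_uU(x^*)\,\xi-\frac{\delta_u}2\xi^2-\mathsf c_u^*(e^{-\xi}-1+\xi)\Big\}d\xi,$$
$$h_u(\xi_{u-1},\xi_u)=\exp\big\{-\tfrac12|P_{u-1,u}|(\xi_{u-1}-\varsigma\xi_u)^2\big\}.$$
We sample $\nu_u$ by rejection from the Gaussian law defined by the first two terms. Considering the proposals with $|\xi|\le W^{-1/2}$ shows that the acceptance probability is at least $cW^{-1/2}$.

Now take any subwindow, and write its density as proportional to $e^{-\widetilde U}$. Let $u$ be a coordinate at which $M=\mathbb E\xi_u^2$ is largest. Integration by parts gives $\mathbb E[\xi_u\partial_u\widetilde U]=1$.

Each neighbor $j$ contributes $|P_{uj}|\,\mathbb E[\xi_u^2-\varsigma\xi_u\xi_j]$ to this expectation, which is nonnegative by the choice of $u$. Also, $\xi(1-e^{-\xi})\ge0$. It follows that $\delta M-\sqrt M\le1$, so $M\le C$.

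By Jensen's inequality, each acceptance step of Appendix A then has mean probability at least $e^{-C}$. Lemma A.1 gives A2(a).

*Proof of A3–A4.* A stationary Gaussian autoregression of order one is geometrically mixing, and so is $\{Y_t\}$. All the moments of $Y_1$ are finite, so A3 holds.

Let $\theta_\star$ be the true parameter, and set
$$O_t=\log Y_t^2=\log\beta^2+X_t+\log\varepsilon_t'^2.$$
For a bounded Lipschitz function $f$ on $\mathbb R^2$, let $S_T=\sum_{t=2}^Tf(O_{t-1},O_t)$. Given the hidden path, $S_T$ has bounded differences in the variables $\varepsilon'_t$. Its conditional mean is a $C\sqrt T$-Lipschitz function of the hidden path, which is a Gaussian vector whose covariance has bounded operator norm. The Azuma–Hoeffding and Gaussian concentration inequalities give, uniformly in $\theta$,
$$\log\mathbb E_\theta\,e^{x(S_T-\mathbb E_\theta S_T)}\le CTx^2,\qquad x\in\mathbb R.$$
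By the variational formula for the relative entropy,
$$\mathbb E_{\theta_\star}[\ell_T(\theta_\star)-\ell_T(\theta)]\ge x(\mathbb E_{\theta_\star}S_T-\mathbb E_\theta S_T)-CTx^2.$$
We optimize in $x$, divide by $T$ and use the first part of Lemma 5.2. This yields
$$\ell(\theta_\star)-\ell(\theta)\ge c\,|\mathbb E_{\theta_\star}f(O_1,O_2)-\mathbb E_\theta f(O_1,O_2)|^2.\tag{20}$$

Choose $\upsilon>0$ small enough that $\psi=\mathbb E\exp(\mathrm i\upsilon\log\varepsilon_1'^2)\ne0$ and $\upsilon|\log\beta^2|\le1$ on the box. With $v=\sigma^2/(1-\phi^2)$,
$$\mathbb E_\theta e^{\mathrm i\upsilon O_1}=\psi\,e^{\mathrm i\upsilon\log\beta^2-\upsilon^2v/2},\qquad\mathbb E_\theta e^{\mathrm i\upsilon(O_2-O_1)}=|\psi|^2e^{-\upsilon^2v(1-\phi)}.$$
The first quantity determines $\beta^2$ and $v$, and the second then determines $\phi$. The inverse map is smooth near the compact range of these two quantities, hence Lipschitz on it. Applying (20) to their real and imaginary parts proves A4(a). Condition A4(b) holds by assumption. $\square$
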